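\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ent}{\mathbb{H}}

\begin{document}
\title{Minimal Number of Channels for Cyclic Spectrum Recovery with Incommensurate Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclostationary spectrum sensing relies on the cyclic spectrum of a wideband signal. Cohen and Eldar showed that for $N$ pulse-amplitude modulated transmissions it can be recovered, except at multiples of the clock rate, from $M>16N/5$ low rate channels that share one clock. We determine how far $M$ can be reduced when each channel has its own clock. We assume disjoint bands, stationary symbols, unknown stationary noise and no prior bound on the carriers, and by recovery we mean unique determination from the exact correlations of the samples. We prove that $\lceil\sqrt{2\log_2N}\rceil+4$ plain uniform samplers suffice, at any rationally independent rates. Conversely, for any bank of at most $\sqrt{2\log_3N}-1$ such samplers, we construct transmissions whose samples have the correlations of noise alone. When the number of distinct symbol rates is $N^{o(1)}$, the minimal number of samplers is $(1+o(1))\sqrt{2\log_3N}$. For the modulated wideband converter with freely chosen clocks and real mixing functions, and carriers at least the maximal bandwidth apart, the minimum is $\Theta(\sqrt{\log N/\log\log N})$. With a shared clock, both architectures need at least $\sqrt N$ channels.
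\end{abstract}

\section{Introduction}

A cognitive radio must locate the transmissions in a wide frequency range without knowing the noise spectrum. Cyclostationary detection suits this task, because modulation creates correlations between distinct frequencies and stationary noise does not \cite{Gardner}. Since the Nyquist rate is usually out of reach, the signal is acquired by several slow channels in parallel, as in multicoset sampling \cite{Multicoset} and the modulated wideband converter (MWC) \cite{MWC}. Each channel needs its own analog-to-digital converter (ADC), so the number of channels is a basic measure of cost.

Recovery of the cyclic spectrum from compressed samples is studied in \cite{Tian,Ariananda,CE}. Our starting point is the work of Cohen and Eldar \cite{CE}; see also the survey \cite{Survey}. For $N$ transmissions of bandwidth at most $B$, they guarantee recovery from $M>16N/5$ channels with a common rate $f_s\ge B$ and a full spark sampling matrix. This amounts to $8/5$ of the Landau rate. Noise remains at the cyclic frequencies in $f_s\Z$, and they remark that a second sampling rate would remove it.

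Correlations supply about $M^2$ equations. Accordingly, the sample size in covariance sensing \cite{Romero} and matrix sketching \cite{Dasarathy} scales roughly as the square root of the number of unknowns. These methods invert a single map $\mathbf{R}\mapsto\mathbf{ARA}^H$, which corresponds to a shared clock. As we will see, this rules out $M<\sqrt N$.

Channels with different rates have been used for other purposes. The multirate schemes of \cite{Rosenthal,Fleyer} aim at the signal itself, and \cite{Rosenthal} targets typical sparse signals rather than all of them. Two coprime samplers determine the autocorrelation of a stationary signal \cite{Coprime}, and random sampling does so at arbitrarily low average rates \cite{Shapiro}. In the stationary case there is a single, known cyclic frequency. Here there are many unknown ones, and they may alias onto each other and onto the noise. We know of no earlier worst-case guarantee for this model in which the number of periodic channels grows more slowly than a power of $N$.

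In this work, we give every channel its own clock and exploit a structural observation of \cite[Conclusions 2--3]{CE}: each frequency is correlated with only a few others. Together, these make each \emph{pair} of channels multiply the number of transmissions that can be handled. Our results concern uniqueness from exact correlations, for disjoint bands and with no prior bound on the carriers. They are as follows.
\begin{itemize}
\item \textbf{Recovery with plain ADCs.} For $N\ge2$, any $\lceil\sqrt{2\log_2N}\rceil+4$ ADCs with rationally independent rates determine the whole cyclic spectrum (Theorem~\ref{th:suff}).
\item \textbf{Lower bound.} For any $M$ ADCs, some $2^{M-1}3^{M(M-1)/2}$ transmissions have the sample correlations of stationary noise (Theorem~\ref{th:nec}). The two bounds on $M$ differ asymptotically by a factor below $1.26$.
\item \textbf{Sharp constant.} With $N^{o(1)}$ distinct symbol rates, the lower bound $\sqrt{2\log_3N}$ is asymptotically attained (Theorem~\ref{th:sharp}).
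\item \textbf{Optimal order for the MWC.} For carriers at least $B$ apart, the best MWC has $\Theta(\sqrt{\log N/\log\log N})$ channels (Theorems~\ref{th:mwcnec} and~\ref{th:mwcsuff}).
\end{itemize}
Our examples adapt the product construction of switching components in discrete tomography \cite{Hajdu}. Two of the proofs use the entropy argument behind Han's inequality \cite{Han}.

Sections~\ref{sec:model} and~\ref{sec:samp} describe the signals and the samplers. Section~\ref{sec:dir} treats plain ADCs and Section~\ref{sec:mwc} treats the MWC. The bounds are evaluated in Section~\ref{sec:num}.

\section{Signal Model}
\label{sec:model}

\subsection{Multiband Signals}

Write $\e(u)=\exp(2\pi\sqrt{-1}\,u)$. Following \cite{CE}, the input $x(t)$ is the sum of noise and at most $N$ pulse-amplitude modulated transmissions
\begin{equation}
s_k(t)=\sqrt2\,\mathrm{Re}\Big[\e(c_kt)\sum_\ell\zeta_{k\ell}\,g_k(t-\ell T_k)\Big].
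\end{equation}
All terms are real, zero-mean and mutually uncorrelated. The noise is wide-sense stationary, with an integrable and compactly supported power spectrum. The real and imaginary parts of the symbols $\zeta_{k\ell}$ are jointly wide-sense stationary in $\ell$, with bounded spectral densities. The pulse $g_k\in L^2$ is real and bandlimited to $[-B_k/2,B_k/2]$, where $B_k\le B$ and, as in \cite{CE}, $1\le B_kT_k\le2$. The bands
\[
I_k=(c_k-B_k/2,\;c_k+B_k/2)\subset(0,\infty)
\]
are pairwise disjoint. Only $N$ and $B$ are known.

We denote this class by $\X_N$. The subclass $\X_{N,Q}$ consists of the signals with at most $Q$ distinct symbol rates $1/T_k$, whose values are unknown. The subclass $\X_N^{\rm sep}$ consists of those whose carriers are at least $B$ apart. This is automatic when all bandwidths equal $B$.

\subsection{Structure of the Cyclic Spectrum}

The correlation $R_x(t,t')=\mathbb{E}[x(t)x(t')]$ and the cyclic spectrum $S_x^\alpha(f)$ are related by
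\begin{equation}\label{eq:rep}
R_x(t,t')=\sum_\alpha\int S_x^\alpha\Big(\xi-\frac\alpha2\Big)\,\e(\xi t+\eta t')\,\mathrm{d}\xi,
\end{equation}
where $\eta=\alpha-\xi$. Thus a cyclic frequency $\alpha$ is a line $\xi+\eta=\alpha$ in the frequency plane.

By stationarity of the symbols, two baseband frequencies of $s_k$ contribute only if their sum is a multiple of $1/T_k$. The density is then a bounded function times two translates of the pulse spectrum, so it is integrable. Since $B_k\le2/T_k$, only the multiples $0,\pm1/T_k$ occur. Hence $s_k$ contributes
\begin{itemize}
\item \emph{symbol lines} $\alpha\in\{0,\pm1/T_k\}$, inside the squares $\pm(I_k\times(-I_k))$;
\item \emph{carrier lines} $\alpha\in2c_k+\{0,\pm1/T_k\}$ inside $I_k\times I_k$, and their negatives inside $(-I_k)\times(-I_k)$.
\end{itemize}
The noise contributes only to $\alpha=0$. We call the intervals $\pm I_k$ the \emph{signed bands}.

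For $x,x'\in\X_N$, put
\[
\phi_\alpha(\xi)=S_x^\alpha(\xi-\alpha/2)-S_{x'}^\alpha(\xi-\alpha/2).
\]
This difference has two properties.
\begin{itemize}
\item \textbf{Property 1.} At most $16N+1$ of the functions $\phi_\alpha$ are nonzero.
\item \textbf{Property 2.} For each $\xi$, at most $7$ values of $\alpha$ have $\phi_\alpha(\xi)\ne0$. For each $\eta$, at most $7$ have $\phi_\alpha(\alpha-\eta)\ne0$.
\end{itemize}
The first holds because a transmission has at most $8$ nonzero cyclic frequencies. For the second, note that $\xi$ lies in at most one signed band of $x$, say $\pm I_k$. In each of $I_k$ and $-I_k$, its partner $\eta$ is confined to a progression of step $1/T_k$, which has at most two points there. One of these at most four points is $\eta=-\xi$. So $x$ and $x'$ each account for at most three values $\alpha\ne0$. The roles of $\xi$ and $\eta$ are symmetric.

\subsection{Goal}

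A front end produces real sequences $y_1,\dots,y_M$. It \emph{recovers} a class if, within that class, the sample correlations $\mathbb{E}[y_i[\ell]y_j[\ell']]$ determine $S_x^\alpha$ for all $\alpha\ne0$. We seek the least $M$ for which this is possible. Our sufficient conditions also determine the total power spectrum $S_x^0$.

\section{Sampling with Several Clocks}
\label{sec:samp}

\subsection{Direct and MWC Channels}

Channel $i$ has rate $f_i>0$ and maps the tone $\e(\xi t)$ to the sequence $H_i(\xi)\e(\xi\ell/f_i)$. We consider two architectures.

A \emph{direct} channel is a plain ADC with a known delay, $y_i[\ell]=x(\theta_i+\ell/f_i)$, so that $H_i(\xi)=\e(\xi\theta_i)$. Multicoset sampling uses direct channels of equal rates.

An \emph{MWC} channel multiplies $x$ by a real function of period $1/f_i$, applies an ideal lowpass filter with cutoff $f_i/2$, and samples at rate $f_i$. Then
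\[
H_i(\xi)=h_{il}\quad\text{on the \emph{slice} }|\xi-lf_i|<f_i/2,
\]
where the $h_{il}=\overline{h_{i,-l}}$ are Fourier coefficients of the mixing function \cite{MWC}.

The rates are \emph{rationally independent} if $z\cdot f=\sum_iz_if_i\neq0$ for all nonzero $z\in\Z^M$. Almost every choice of rates has this property.

\subsection{Relation between Samples and Cyclic Spectrum}

The sample correlations are obtained from (\ref{eq:rep}) by replacing $\e(\xi t+\eta t')$ with $H_i(\xi)H_j(\eta)\e(\xi\ell/f_i+\eta\ell'/f_j)$. We call a kernel of the form (\ref{eq:rep}) \emph{invisible} if the result is zero for all $i,j,\ell,\ell'$.

\begin{lemma}\label{lem:alias}
If $x$ and $x'$ have equal sample correlations, then for all $i,j$, all real $\alpha$ and almost all $\xi$, with $\eta=\alpha-\xi$,
\begin{equation}\label{eq:alias}
\sum_{p,q\in\Z}H_i(\xi+pf_i)H_j(\eta+qf_j)\,\phi_{\alpha+pf_i+qf_j}(\xi+pf_i)=0 .
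\end{equation}
\end{lemma}
\begin{proof}
Place the density $H_i(\xi)H_j(\eta)\phi_\alpha(\xi)\,\mathrm{d}\xi$ on each line $\xi+\eta=\alpha$. Periodize this compactly supported measure over $f_i\Z\times f_j\Z$. The Fourier coefficients of the result are the differences of the sample correlations, so it vanishes. Its restriction to the line $\xi+\eta=\alpha$ has the density in (\ref{eq:alias}).
\end{proof}

We use only countably many translates of (\ref{eq:alias}). Whenever we pick a frequency from a set of positive measure, we pick it so that all of them hold.

All our examples come from the next lemma. From now on, $\tau=t-t'$ and $\sigma=t+t'$. A sum of transmissions is \emph{hidden} if $S_x^\alpha\ne0$ for some $\alpha\ne0$, while its sample correlations equal those of some stationary noise. A front end cannot recover any of our classes that contains a hidden signal.

\begin{lemma}\label{lem:real}
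Let $c_k\ge B/2$ be distinct. Let each $r_k\ne0$ have a bounded, even, nonnegative Fourier transform $\hat r_k$ supported in $[-B/2,B/2]$. If the nonempty finite sum
\begin{equation}\label{eq:K}
K(t,t')=\sum_kr_k(\tau)\cos(2\pi c_k\sigma+\varphi_k)
\end{equation}
is invisible, then there is a hidden signal with carriers $c_k$ whose bandwidths and symbol rates all equal $B$.
\end{lemma}
\begin{proof}
Let $T=1/B$, let $g_k$ have Fourier transform $(T\hat r_k)^{1/2}$, and put
\[
s_k(t)=\sqrt2\cos(2\pi c_kt+\varphi_k/2)\sum_\ell b_{k\ell}\,g_k(t-\ell T),
\]
with independent real symbols $b_{k\ell}$ of mean $0$ and variance $1$. Parseval's identity gives $\sum_\ell g_k(t-\ell T)g_k(t'-\ell T)=r_k(\tau)$. Therefore $\sum_ks_k$ has correlation $K+\sum_kr_k(\tau)\cos2\pi c_k\tau$. The last sum is the correlation of a stationary noise, and $K$ has a nonzero component at $\alpha=2c_k$.
\end{proof}

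The symbols may be binary. If the symbols and the noise are taken Gaussian instead, the two sets of samples have the same law. Then no detector can tell them apart, whatever the sensing time.

\section{Recovery Conditions for Direct Sampling}
\label{sec:dir}

\subsection{Sufficient Condition}

Let the rates be rationally independent. Suppose that $x,x'\in\X_N$ have equal sample correlations but that some $\phi_\alpha$ is nonzero. We will show that very many $\phi_\alpha$ must then be nonzero.

Choose $m$ channels, relabeled $1,\dots,m$, and $\alpha_0$ with $\phi_{\alpha_0}\ne0$. For $z\in\Z^m$, put
\[
\alpha(z)=\alpha_0+z\cdot f,\qquad\psi_z=\e\Big(\sum_iz_if_i\theta_i\Big)\phi_{\alpha(z)} .
\]
The map $z\mapsto\alpha(z)$ is injective. With $\mathbf{1}_i$ the $i$th unit vector, (\ref{eq:alias}) becomes
\begin{equation}\label{eq:null}
\sum_{p,q\in\Z}\psi_{z+p\mathbf{1}_i+q\mathbf{1}_j}(\xi+pf_i)=0,\qquad i\ne j,
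\end{equation}
for all $z$ and almost all $\xi$.

We call $\cZ=\{z:\psi_z\ne0\}$ a \emph{section} of dimension $m$. Let $L_m$ be the least size of such a section, over all choices of the channels and of $\alpha_0$. Let $d_k$ be the number of values taken by $z_k$ on $\cZ$. Fixing $z_k$ at any of them leaves a translate of a section of dimension $m-1$. Together with Property~1, this gives
\begin{equation}\label{eq:slice}
|\cZ|\ge d_kL_{m-1},\qquad L_M\le16N+1 .
\end{equation}

The first bound does not use disjointness of the bands.

\begin{lemma}\label{lem:poly}
Let $(\psi_z)_{z\in\Z^m}$ be a nonzero, finitely supported family of integrable functions that satisfies (\ref{eq:null}). Then at least $2^m-1$ of them are nonzero.
\end{lemma}
\begin{proof}
For real $\tau$, put $\omega_i=\e(-f_i\tau)$ and define the Laurent polynomial
\[
P(u)=\sum_zu^z\int\psi_z(\xi)\e(\xi\tau)\,\mathrm{d}\xi .
\]
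It is nonzero for a nonempty open set of $\tau$. By rational independence, only countably many $\tau$ have $\omega^z=1$ for some $z\ne0$. Fix $\tau$ in the open set and outside this countable one. By (\ref{eq:null}), $P$ vanishes whenever $u_i=\omega_i$ and $u_j=1$ for some $i\ne j$.

We show by induction that a nonzero $P$ with this property has at least $2^m-1$ terms. The case $m=1$ is trivial, so let $m\ge2$. The coefficient of each power of $u_k$ has the same property in the other variables. If some $u_k$ occurs with three or more exponents, $P$ therefore has at least $3(2^{m-1}-1)\ge2^m-1$ terms.

Otherwise, after division by a monomial, $P$ has degree at most one in each of the variables $v_i=u_i^{\delta_i}$, for some $\delta_i\ge1$. Such a polynomial is determined by its values at the corners of $\prod_i\{1,\omega_i^{\delta_i}\}$. It vanishes at all corners except two opposite ones, so
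\[
P=a\prod_i(v_i-1)+b\prod_i(v_i-\omega_i^{\delta_i}).
\]
Its coefficients are $\pm(a+b\prod_{i\in D}\omega_i^{\delta_i})$ for $D\subset\{1,\dots,m\}$. These $2^m$ products are distinct, so at most one coefficient vanishes.
\end{proof}

Disjointness forces exponentially many values in a \emph{single} coordinate.

\begin{lemma}\label{lem:two}
Every section of dimension $m\ge3$ has a coordinate with $d_k\ge2^{m-1}/7$.
\end{lemma}
\begin{proof}
A nonzero finitely supported array on $\Z^n$ whose sums along all axis-parallel lines vanish has at least $2^n$ nonzero entries. Indeed, it has two nonzero parallel layers, and each has the same property in dimension $n-1$.

For $\xi$ in a set of positive measure, the array $z\mapsto\psi_z(\xi)$ is nonzero. By Property~2 it has at most $7<2^m$ nonzero entries, so one of its line sums is nonzero. After relabeling, we may therefore assume that the functions
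\[
\Psi_y(\xi)=\sum_q\psi_{(q,y)}(\xi),\qquad y=(z_2,\dots,z_m),
\]
do not all vanish almost everywhere. Choose $\xi$ so that the array $y\mapsto\Psi_y(\xi+y\cdot f)$ is nonzero. By (\ref{eq:null}) with $j=1$, all its line sums vanish. So it has at least $2^{m-1}$ nonzero entries.

For each such entry $y$, there is a $q$ with $\psi_{(q,y)}(\xi+y\cdot f)\ne0$. The partner frequency of this point is
\[
\eta=\alpha(q,y)-\xi-y\cdot f=\alpha_0+qf_1-\xi,
\]
which depends only on $q$. By Property~2, one value of $q$ serves at most $7$ entries. Hence $7d_1\ge2^{m-1}$.
\end{proof}

\begin{theorem}\label{th:suff}
Any $M\ge5$ direct channels with rationally independent rates and arbitrary delays recover $\X_N$ if $N\le2^{\binom{M-3}{2}}$. In particular, $M\ge\sqrt{2\log_2N}+4$ suffices for $N\ge2$.
\end{theorem}
\begin{proof}
If recovery fails, Lemmas~\ref{lem:poly} and~\ref{lem:two} and (\ref{eq:slice}) give
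\begin{equation}\label{eq:rec}
L_4\ge15,\qquad L_m\ge\lceil2^{m-1}/7\rceil L_{m-1}\quad(5\le m\le M).
\end{equation}
Thus $L_5\ge45$ and $L_m\ge2^{m-4}L_{m-1}$, so that
\begin{equation}\label{eq:Lm}
L_m\ge22\cdot2^{\binom{m-3}{2}},\qquad5\le m\le M.
\end{equation}
For $m=M$ this contradicts $L_M\le16N+1$.
\end{proof}

The rates may be arbitrarily small, and no cyclic frequency is lost to the noise.

\subsection{Necessary Condition}

\begin{theorem}\label{th:nec}
For any $M$ direct channels, with any rates and delays, there is a hidden signal in $\X_{N_0,1}\cap\X_{N_0}^{\rm sep}$, where
\[
N_0=2^{M-1}3^{\binom M2}.
\]
Hence recovery of $\X_N$, $\X_{N,Q}$ or $\X_N^{\rm sep}$ by direct channels requires $M>\sqrt{2\log_3N}-1$.
\end{theorem}
\begin{proof}
For each pair $i\le j$, choose $a=a_{ij}\in f_i\Z$ and $b=b_{ij}\in f_j\Z$ with $|a-b|\le B/M^2$, taking $a=b$ if $i=j$. Put $\nu_{ij}=(a+b)/2$. By Dirichlet's approximation theorem, $\nu_{ij}$ can be arbitrarily large. We choose the pairs in turn so that each $\nu_{ij}$ exceeds $B$ plus twice the sum of the earlier ones. Then the numbers $\sum\epsilon_{ij}\nu_{ij}$, with $\epsilon_{ij}\in\{0,\pm1\}$, are at least $B$ apart.

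Put $F_{ii}=\sin2\pi a_{ii}(\sigma-2\theta_i)$, and for $i<j$ put
\begin{align*}
F_{ij}&=2\sin\pi[a(t-\theta_i)+b(t'-\theta_j)]\\
&\qquad\times\sin\pi[b(t-\theta_j)+a(t'-\theta_i)]\\
&=\cos\pi(a-b)\tau-\cos2\pi(\nu_{ij}\sigma-a\theta_i-b\theta_j).
\end{align*}
The function $F_{ij}$ vanishes when one of $t,t'$ is a sampling instant of channel $i$ and the other is one of channel $j$. Let $w$ be the inverse Fourier transform of the indicator of $[-B/4,B/4]$. Then $K=w(\tau)\prod_{i\le j}F_{ij}$ is invisible.

Expand $K$ in the exponentials $\e(\sigma\sum\epsilon_{ij}\nu_{ij})$. Here $\epsilon_{ii}=\pm1$, and $\epsilon_{ij}\in\{0,\pm1\}$ for $i<j$. Each coefficient is a nonzero constant times
\[
w(\tau)\prod_{\epsilon_{ij}=0}\cos\pi(a_{ij}-b_{ij})\tau .
\]
The Fourier transform of this function is bounded, even and nonnegative. It is supported within $B/4+\binom M2B/(2M^2)\le B/2$ of the origin. The $2N_0$ terms form conjugate pairs, so $K$ has the form (\ref{eq:K}), with $N_0$ carriers that are at least $B$ from each other and from zero. Lemma~\ref{lem:real} gives the hidden signal. Finally, $N_0\le3^{(M+1)^2/2}$.
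\end{proof}

The example fits in a frequency range polynomial in $N_0$. Let $f_{\max}$ be the largest rate. After $k$ pairs have been chosen, the separation only requires the next $\nu_{ij}$ to avoid $2\cdot5^k$ open intervals of length at most $2B$. Let $A\in[3B,3B+f_{\max}]$ be a multiple of $f_i$. By the pigeonhole principle modulo $f_j$, the first $n\lceil M^2f_{\max}/B\rceil$ multiples of $A$ include $n$ admissible values of $a$. Their values of $\nu_{ij}$ are at least $2B$ apart. Taking $n=2\cdot5^k+1$ shows that carriers of size $O(N_0^2(B+f_{\max})^2/B)$ suffice.

\subsection{The Sharp Constant}

Each pair of channels yields a factor $2$ in Theorem~\ref{th:suff} and a factor $3$ in Theorem~\ref{th:nec}. We now show that $3$ is correct when there are few symbol rates.

\begin{lemma}\label{lem:three}
Let $x,x'\in\X_{N,Q}$, and let the rates be rationally independent and at least $8B$. Every section of dimension $m\ge15+\sqrt{2\log_2Q}$ has a coordinate with $d_k\ge3^{m-1}/(144m)$.
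\end{lemma}
\begin{proof}
We may assume that all $d_k\le3^{m-1}$, and we bound $d_1$. Call $\alpha$ \emph{exceptional} if it is $0$ or $\pm1/T_k$ for a transmission of $x$ or $x'$. There are at most $5Q$ such values. Let $\cZ'$ be the set of $z\in\cZ$ for which $\alpha(z)$ is not exceptional. The hypothesis on $m$ implies $\binom{m-3}2\ge4m+\log_2Q$, so (\ref{eq:Lm}) gives
\begin{equation}\label{eq:big}
|\cZ'|\ge22Q\,16^m-5Q\ge10mQ\,9^{m-1}.
\end{equation}

\emph{Intervals.} Let $z\in\cZ'$ and $\alpha=\alpha(z)$. Then $\phi_\alpha$ vanishes outside the union $J_\alpha$ of the sets $I\cap(\alpha-I)$, taken over the signed bands $I$ of $x$ or $x'$ that have $\alpha$ as a carrier line. These sets are open intervals centered at $\alpha/2$, so $J_\alpha$ is one of them and has length at most $B$. A real number lies in at most two signed bands, each with three carrier lines. It therefore lies in at most six intervals $J_\alpha$.

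Put $\tilde J_z=J_{\alpha(z)}-z_1f_1$. A real number lies in at most $\rho=6d_1$ of these shifted intervals. Their centers $\gamma(z)=\alpha(z)/2-z_1f_1$ are distinct, by rational independence. Order $\cZ'$ by $\gamma$ and divide it into consecutive \emph{blocks} of $8m\rho$ points, the last possibly shorter. Separate the centers of adjacent blocks by a real number, called a \emph{cut}. There are at most $|\cZ'|/(8m\rho)$ cuts.

\emph{Components.} Fix $j\ge2$. A \emph{plane} is a maximal subset of $\cZ$ whose points agree outside the coordinates $1$ and $j$. It has at most $9^{m-1}$ points. By (\ref{eq:big}), the planes that contain an exceptional point cover at most a fraction $1/(2m)$ of $\cZ'$.

In every other plane, join two points if their shifted intervals meet. Consider (\ref{eq:null}) for the pair $(1,j)$, at a given $z$ and $\xi$. If the term indexed by $z'$ is nonzero, then $\xi-z_1f_1\in\tilde J_{z'}$. For the pair $(j,1)$, the symmetry of $J_{\alpha(z')}$ about its center gives $\alpha(z)-\xi-z_1f_1\in\tilde J_{z'}$ instead. In both cases all nonzero terms lie in one connected component. So each component satisfies (\ref{eq:null}) by itself, in dimension two. By Lemma~\ref{lem:poly}, it has at least three points.

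\emph{Groups.} The intervals of a component have a connected union, so its consecutive centers are less than $B$ apart. The cuts divide the component into runs. Split each run of three or more points into \emph{groups} of three to five consecutive points. Centers in a group differ by less than $4B$. On the other hand, two points of a plane with equal $z_j$ have centers at least $f_1/2\ge4B$ apart. Thus the points of a group have distinct values of $z_j$.

A run of one or two points is not a whole component. It is therefore the last run before, or the first run after, a cut that lies in an interval of its component. A given cut lies in intervals of at most $\rho$ components. So short runs contain at most $4\rho$ points per cut, which is at most a fraction $1/(2m)$ of $\cZ'$. Make each point of $\cZ'$ not yet assigned into a group by itself. These points form at most a fraction $1/m$ of $\cZ'$.

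\emph{Entropy.} Let $Z$ be uniform on $\cZ'$, let $W$ be its block, and let $G_j$ be its group for the index $j$. The group determines $W$ and all coordinates other than $Z_1$ and $Z_j$. With $\Ent$ denoting Shannon entropy,
\begin{align*}
\log(8m\rho)&\ge\Ent(Z\mid W)\ge\sum_{j=2}^m\Ent(Z_j\mid W,Z_2,\dots,Z_{j-1})\\
&\ge\sum_{j=2}^m\Ent(Z_j\mid G_j)\ge(m-1)\Big(1-\frac1m\Big)\log3 .
\end{align*}
Hence $48md_1\ge3^{m-2}$.
\end{proof}

\begin{theorem}\label{th:sharp}
There is an absolute constant $C$ with the following property. Let $N\ge3$ and $1\le Q\le N$. Any $M$ direct channels with rationally independent rates $f_i\ge8B$ recover $\X_{N,Q}$ if
\[
M\ge\sqrt{2\log_3(N/Q)+2\log_2Q}+C\log\log N .
\]
\end{theorem}
\begin{proof}
Let $Y$ be the square root above, and let $m_0=\lceil15+\sqrt{2\log_2Q}\rceil$. Suppose that recovery fails. If $M\le m_0$, then $M\le Y+16$. Otherwise, $L_{m_0}\ge Q$ by (\ref{eq:Lm}), and Lemma~\ref{lem:three} with (\ref{eq:slice}) gives
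\[
17N\ge L_M\ge Q\prod_{m=m_0+1}^M\frac{3^{m-1}}{144m}.
\]
Since $m_0^2\le2\log_2Q+32M$, taking logarithms yields $M^2\le Y^2+O(M\log M)$. Thus $M\le Y+O(\log M)$. By Theorem~\ref{th:suff}, $\log M=O(\log\log N)$.
\end{proof}

Theorems~\ref{th:nec} and~\ref{th:sharp} together give the following.

\begin{corollary}
If $Q=N^{o(1)}$, the minimal number of direct channels that recover $\X_{N,Q}$ is $(1+o(1))\sqrt{2\log_3N}$.
\end{corollary}

\subsection{Overlapping Bands}

Disjointness cannot be dropped from Theorem~\ref{th:suff}.

\begin{proposition}
Suppose that the bands may overlap. Any $M\ge\log_2N+5$ direct channels with rationally independent rates suffice for recovery. If $\sum_if_i\le B$, then $M>\log_2N$ is necessary.
\end{proposition}
\begin{proof}
Property~1 and Lemmas~\ref{lem:alias} and~\ref{lem:poly} still hold, and $16N+1<2^M-1$. This proves the first claim.

For the second, $\Pi(t)=\prod_i\sin\pi f_i(t-\theta_i)$ is a combination of at most $2^M$ tones $\e(\beta t)$ with $|\beta|\le B/2$. With $w$ as in Theorem~\ref{th:nec}, the kernel $w(\tau)\cos(2\pi B\sigma)[\Pi(t)+\Pi(t')]$ is invisible. Since $\e(\beta t)+\e(\beta t')=2\cos(\pi\beta\tau)\e(\beta\sigma/2)$, it has the form (\ref{eq:K}) with at most $2^M$ carriers $B+\beta/2$. Now apply Lemma~\ref{lem:real}.
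\end{proof}

\section{Recovery Conditions for the MWC}
\label{sec:mwc}

Mixing gives the aliases unrelated weights, which makes cancellation harder. We show that the factor gained per pair of channels grows to a power of $M$, and no further.

\subsection{Necessary Condition}

\begin{theorem}\label{th:mwcnec}
For any $M$ MWC channels, there is a hidden signal in $\X_N^{\rm sep}$ with $N=(M^2+1)^{M^2}$. For MWC or direct channels of equal rates, there is one with $N=M^2+1$.
\end{theorem}
\begin{proof}
Let $n=M^2+1$. For each ordered pair $(i,j)$, choose positive $a_{ij}\in f_i\Z$ and $b_{ij}\in f_j\Z$ with $|a_{ij}-b_{ij}|\le B/(2M^4)$. For $k\in\{0,\dots,M^2\}^{M\times M}$, put
\[
(\xi_k,\eta_k)=(c,c)+\sum_{i,j}k_{ij}(a_{ij},b_{ij}).
\]
Then $|\xi_k-\eta_k|\le B/2$. Let the pairs grow fast enough that the numbers $c_k=(\xi_k+\eta_k)/2$ are at least $B$ apart. Choose $c\ge B$ and $0<\varepsilon<B/4$ so that every $H_i$ is constant within $\varepsilon$ of every $\xi_k$ and $\eta_k$.

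For each $(i,j)$, and each line of the index grid along which only $k_{ij}$ varies, impose
\[
\sum_{k\in\text{line}}\lambda_kH_i(\xi_k)H_j(\eta_k)=0 .
\]
These are $M^2n^{M^2-1}$ equations in $n^{M^2}$ unknowns, so there is a solution $\lambda\ne0$. Put $w(\tau)=\int_{-\varepsilon}^\varepsilon\e(u\tau)\,\mathrm{d}u$ and
\[
K_0(t,t')=w(\tau)\sum_k\lambda_k\,\e(\xi_kt+\eta_kt').
\]
Its contribution to $\mathbb{E}[y_i[\ell]y_j[\ell']]$ is a multiple of
\begin{equation}\label{eq:contr}
\sum_k\lambda_kH_i(\xi_k)H_j(\eta_k)\,\e(\xi_k\ell/f_i+\eta_k\ell'/f_j).
\end{equation}
The exponential does not depend on $k_{ij}$, so the sum vanishes and $K_0$ is invisible. The channels are real, so $\mathrm{Re}[K_0(t,t')+K_0(t',t)]$ is invisible as well. After zero terms are dropped, it has the form (\ref{eq:K}) with $r_k(\tau)=2|\lambda_k|w(\tau)\cos\pi(\xi_k-\eta_k)\tau$. Lemma~\ref{lem:real} applies.

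For equal rates, take instead $\xi_k=\eta_k=c+ka$ for $0\le k\le M^2$, where $a\ge B$ is a multiple of the rate. One equation per pair $(i,j)$ now suffices, and there are $M^2+1$ unknowns. For direct channels the contribution is still a multiple of (\ref{eq:contr}), because $H_i(\xi+u)=H_i(\xi)H_i(u)$.
\end{proof}

\subsection{Sufficient Condition}

Call the mixing functions \emph{generic} if the numbers $h_{il}$, for $1\le i\le M$ and $l\in\Z$, are algebraically independent over $\mathbb{Q}$. This holds almost surely if the real numbers $h_{i0}$, $\mathrm{Re}\,h_{il}$ and $\mathrm{Im}\,h_{il}$, $l\ge1$, are drawn independently from densities.

\begin{theorem}\label{th:mwcsuff}
Let $N$ be larger than an absolute constant. Any $M\ge3\sqrt{\log N/\log\log N}$ MWC channels with rationally independent rates $f_i\le2B$ and generic mixing functions recover $\X_N^{\rm sep}$.
\end{theorem}
\begin{proof}
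Suppose that recovery fails. Put $m=\lfloor M/2\rfloor$. Throughout the proof, $1\le i\le m<j\le2m$.

\emph{A finite system.} Pick $(\xi_0,\eta_0)$ with $\phi_{\xi_0+\eta_0}(\xi_0)\ne0$. To a point $P=(p,q)\in\Z^m\times\Z^m$, associate
\[
\xi_P=\xi_0+\sum_ip_if_i,\qquad\eta_P=\eta_0+\sum_jq_jf_j .
\]
We may assume that none of these lies on a slice boundary. The cyclic frequencies $\xi_P+\eta_P$ are distinct, so $\mu_P=\phi_{\xi_P+\eta_P}(\xi_P)$ is nonzero for at most $16N+1$ points. An \emph{$(i,j)$-plane} is a maximal set of points that agree outside the coordinates $p_i$ and $q_j$. By (\ref{eq:alias}), every such plane $F$ satisfies
\begin{equation}\label{eq:sys}
\sum_{P\in F}H_i(\xi_P)H_j(\eta_P)\mu_P=0 .
\end{equation}

Let $\Omega$ be a minimal subset of the support of $\mu$ that carries a nonzero solution of (\ref{eq:sys}). From now on, we intersect all planes with $\Omega$. The matrix $\mathbf{A}$ of the system on $\Omega$, with rows indexed by $(i,j,F)$, has rank $|\Omega|-1$. It has a null vector $\lambda$ whose entries are nonzero elements of the field $\mathbb{Q}(h)$.

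A slice has length at most $2B$ and the carriers are $B$ apart, so a slice meets at most four signed bands of each signal. Each signed band allows at most five nonzero cyclic frequencies. Hence at most $2\cdot4\cdot5+1=41$ points of $\Omega$ have $\xi_P$ in a given slice.

\emph{Most planes are large.} By genericity, the $h_{il}$ may be treated as indeterminates. Differentiating $\mathbf{A}\lambda=0$ shows that
\[
v_{il}=\frac{\partial\mathbf{A}}{\partial h_{il}}\lambda=-\mathbf{A}\frac{\partial\lambda}{\partial h_{il}}
\]
lies in the column space of $\mathbf{A}$. This vector is supported on rows with first index $i$. Its entry in row $(i,j,F)$ is the sum of $H_j(\eta_P)\lambda_P$ over those $P\in F$ for which $\xi_P$ lies in slice $l$ of channel $i$. Two points of $F$ lie in the same slice exactly when they have the same $p$.

Call $F$ \emph{regular} if it has a point whose $p$ is shared by no other point of $F$. Let $r_{ij}$ be the number of regular $(i,j)$-planes. In the row of each regular plane, some $v_{il}$ is nonzero. For fixed $i$ and $j$, each $v_{il}$ is nonzero in at most $41$ rows $(i,j,F)$. So the vectors $(v_{il})_l$ span a space of dimension at least $r_{ij}/41$. Different indices $i$ use disjoint rows, and therefore
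\begin{equation}\label{eq:reg}
\sum_ir_{ij}\le41\,|\Omega|\quad\text{for every }j .
\end{equation}

By Property~2, a point shares its $p$ with at most six others. So its $(i,j)$-plane is irregular for at most $6m$ pairs $(i,j)$. Put $D=m/\log m$. Of the $m^2|\Omega|$ triples $(P,i,j)$, at most $6m|\Omega|$ have an irregular plane. By (\ref{eq:reg}), at most $41mD|\Omega|$ have a regular plane with fewer than $D$ points. Thus all but a fraction $o(1)$ have a plane with at least $D$ points. Here and below, $o(1)$ depends only on $m$.

\emph{Entropy.} Let $(U,V)$ be uniform on $\Omega$, and write $U_{-i}$ for $U$ without its $i$th coordinate. Put $E_{ij}=\Ent(U_i,V_j\mid U_{-i},V_{-j})$. This is the expected logarithm of the size of the $(i,j)$-plane, so
\[
\sum_{i,j}E_{ij}\ge(1-o(1))\,m^2\log m .
\]
By Property~2, $\Ent(U\mid V)$ and $\Ent(V\mid U)$ are at most $\log7$. The chain rule then gives
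\begin{gather*}
E_{ij}\le\Ent(V_j\mid U_{-i},V_{-j})+\log7,\\
\sum_j\Ent(V_j\mid U_{-i},V_{-j})\le\Ent(V\mid U_{-i}),\\
\Ent(V\mid U_{-i})\le\Ent(U_i\mid U_{-i})+\log7,\\
\sum_i\Ent(U_i\mid U_{-i})\le\Ent(U)\le\log|\Omega| .
\end{gather*}
Hence $\sum_{i,j}E_{ij}\le\log|\Omega|+(m^2+m)\log7$, and
\[
\log(16N+1)\ge\big(\tfrac14-o(1)\big)M^2\log M .
\]
Under the hypothesis on $M$, the right side is at least $(9/8-o(1))\log N$. This is a contradiction for large $N$.
\end{proof}

\begin{corollary}
The minimal number of MWC channels that recover $\X_N^{\rm sep}$ is $\Theta(\sqrt{\log N/\log\log N})$. If each channel must run at a rate of at least $B$, as in \cite{CE}, the minimal total rate is $\Theta(B\sqrt{\log N/\log\log N})$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:mwcnec} requires $M^2\log(M^2+1)>\log N$, so $M\ge(1-o(1))\sqrt{\log N/\log\log N}$. For the upper bounds, apply Theorem~\ref{th:mwcsuff} with rates in $[B,2B]$.
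\end{proof}

\section{Numerical Comparison}
\label{sec:num}

Table~\ref{tab} evaluates the bounds at three channel counts used in the experiments of \cite{CE}. The entries are values of the formulas, not simulation results. The third row uses the recursion (\ref{eq:rec}) and the condition $16N+1<L_M$. Already with seven channels, plain ADCs with rationally independent rates handle more transmissions than any multicoset sampler or MWC with a shared clock.

\begin{table}[t]
\caption{Number of transmissions for $M$ channels}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
$M$ & $7$ & $9$ & $11$\\
\hline
Guaranteed in \cite{CE} & $2$ & $2$ & $3$\\
Every shared clock fails & $50$ & $82$ & $122$\\
Guaranteed here, direct & $140$ & $98{,}859$ & $10^9$\\
Every direct bank fails & $6.7\cdot10^{11}$ & $3.9\cdot10^{19}$ & $1.8\cdot10^{29}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

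For $N$ transmissions in disjoint bands, the polynomial number of channels needed for cyclic spectrum recovery is a consequence of the shared clock. With separate clocks and unrestricted carriers, the minimum is $\Theta(\sqrt{\log N})$ for plain ADCs. For the MWC and separated carriers, it is $\Theta(\sqrt{\log N/\log\log N})$.

We determined the leading constant for plain ADCs when there are $N^{o(1)}$ symbol rates. It remains open for arbitrary symbol rates and for the MWC. Theorem~\ref{th:mwcsuff} does not cover $\pm1$ mixing sequences. Finally, our sufficient conditions establish uniqueness from exact correlations, with exactly known clocks. They do not provide an efficient algorithm or bound the sensing time, which may have to be long when so few channels are used.

\end{document}
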